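# The Exact Regret Rate of Finite Non-Convex Models in Event-Driven Online Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In event-driven online vertical federated learning (VFL), an event changes the features of some clients while the others keep theirs. The existing non-convex analysis of this setting concerns gradient norms. We determine the best achievable prediction loss.

Fix any server model, any bounded loss and any family of permitted events, with finite embedding, label and prediction sets. Suppose that each client has at most $N$ hypotheses and that $b$ bits are exchanged in each of $T$ rounds, where $\log N=o(T)$, $\log T=o(b)$ and $bT=o(N)$. We prove that the minimax regret per round, against $\lambda\ge1$ times the loss of the best split model, converges to an explicit variational quantity. A protocol that never contacts passive clients attains it.

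The answer depends sharply on the events. With simultaneous events, a binary server model is learnable exactly when it is an additive threshold function. With one adversarially chosen client per event, parity becomes learnable, and for multiclass labels learnability is undecidable even with two clients. With one randomly chosen client per event and record sequences fixed in advance, every finite server model is learnable from noiseless labels. The optimal worst-case number of mistakes is then $\Theta(T/\log T)$ for classes of polynomial size.

## 1 Introduction

Vertical federated learning trains one predictor on features that are divided among several clients. Each client maps its features to a short embedding. A server holds the labels and combines the embeddings. Wang et al. (2025) observed that in online applications the clients seldom receive data together: a payment changes a record at one company, and a stimulus triggers one sensor. They called this setting event-driven online VFL. Their aim was to learn non-convex models from non-stationary data with little communication.

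Three questions remain. The first is what can be learned. Their non-convex analysis concerns dynamic local regret, a sum of squared norms of averaged gradients, which does not compare the learner's predictions with those of any model. A learner that sees all features can compete with the best of finitely many split models, convex or not. We ask how much of this survives when messages are short.

The second question is whether passive clients must take part. The framework of Wang et al. queries them in every round, and removing these queries is its stated future direction. The third question is whether events are only an obstacle. When one client's data changes and the label changes with it, the learner discovers which client was responsible. Synchronous data gives no such information.

We answer these questions for finite models whose records persist between events. The central object is a *masked process*: a random stream in which no single client's embedding history helps to predict the next label. We prove that, to first order in $T$, masked processes are the only obstacle to learning with little communication.

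The contributions are as follows.

- For every finite server model, bounded loss and event family, we determine the minimax regret rate in the regime stated in the abstract (Theorem 1 and Corollary 1). The upper bound contacts only activated clients. The lower bound covers all interactive protocols, including those that query passive clients.
- For binary classification with simultaneous events, we compute the rate in closed form (Theorem 2). For parity, restricting events to single clients improves the optimal competitive ratio from infinite to exactly $2$ (Theorem 3).
- With two clients, single-client events and multiclass labels, no algorithm can decide from the table of a server model whether it is learnable (Theorem 4).
- With random single-client events, every finite server model is learnable, even if it is unknown. The record sequences are arbitrary but fixed in advance, and labels are determined by the current positions in them. The bound tolerates a vanishing fraction of model errors and is tight in the noiseless case (Theorem 5).

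**Notation.** Superscripts denote rounds and subscripts denote clients. We write $[M]=\{1,\dots,M\}$ and $y^{<t}=(y^1,\dots,y^{t-1})$. The set of distributions on $S$ is $\Delta(S)$. For a distribution $p$ on predictions, $\ell(p,y)=\mathbb E_{\hat y\sim p}\ell(\hat y,y)$.

## 2 Related work: online VFL and learning under communication constraints

**Online VFL.** Wang and Xu (2023) treat convex losses on synchronous streams. Wang et al. (2025) introduce events and adopt the dynamic local regret of Aydore et al. (2019), which builds on Hazan et al. (2017). Hallak (2026) shows that sublinear sliding-window local regret can coexist with linear dynamic regret. We work with the loss directly.

**Prediction from split features.** The closest work on prediction loss is by Collina et al. (2025). They use calibration and agreement to obtain online regret against a joint class under a weak learning condition. Kearns et al. (2025) and Bateni et al. (2026) study aggregation along networks of agents. These works identify conditions under which aggregation succeeds. We give the optimal rate over all protocols, whether or not aggregation succeeds, together with its dependence on the events. To our knowledge, no such characterization was known.

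**Sources of the techniques.** Distributions with matching marginals underlie the classical test for threshold functions (Elgot, 1961) and the sketching dichotomy of Chou et al. (2021). Masked processes are a sequential form of this idea. Disjointness reductions are standard in distributed learning (for example, Kane et al., 2019). The round-by-round minimax exchange follows Abernethy et al. (2009).

Changing one coordinate at a time is known to make learning computationally easier (Bartlett et al., 2002; Bshouty et al., 2005; Cornacchia et al., 2026). We use the same comparison of consecutive labels to save communication. Fundamental groups were used for reconfiguration by Wrochna (2020), and for undecidability by Gafni and Koutsoupias (1999) and Chandgotia et al. (2025).

## 3 Method

### 3.1 Problem definition

There are $M\ge2$ clients and one server. Client $m$ has a class $H_m$ of maps from its records to an embedding set $\Sigma$ of size $q$. The server model is a map $g:\Sigma^M\to\hat Y$, and the loss is $\ell:\hat Y\times Y\to[0,1]$. An *event family* $\mathcal A$ is a family of subsets of $[M]$ whose union is $[M]$.

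In round $t$, the clients in a set $A_t$ are activated and receive records $x_m^t$, which may equal their old ones. The passive clients keep their records. We have $A_1=[M]$ and $A_t\in\mathcal A$ for $t\ge2$. The server sees $A_t$, predicts $\hat y^t$, and then sees $y^t$. All parties know the round number.

A protocol may exchange bits between the server and any clients, before and after each prediction. The server's view determines who speaks next. Shared randomness and unlimited computation are allowed. A protocol is *event-only* if round $t$ involves only the clients in $A_t$.

**Definition 1 ($\lambda$-regret).** For $\lambda\ge1$,
$$
R_\lambda(T)=\mathbb E\sum_{t=1}^T\ell(\hat y^t,y^t)-\lambda L^*,\qquad
L^*=\min_{h_1,\dots,h_M}\sum_{t=1}^T\ell\big(g(h_1(x_1^t),\dots,h_M(x_M^t)),y^t\big),
$$
where $h_m$ ranges over $H_m$.

The case $\lambda=1$ is ordinary regret. With pooled features and classes of size at most $N$, exponential weights gives $R_1(T)\le\sqrt{TM\ln N/2}$. Any linear regret below is therefore caused by the communication limit.

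### 3.2 Masked processes

**Definition 2 (Masked process).** A masked process of length $n$ is a law $P$ of $(a^t,y^t)_{t\le n}\in(\Sigma^M\times Y)^n$, together with events $A_t=A_t(y^{<t})\in\mathcal A$ for $t\ge2$, such that:

1. $a_m^t=a_m^{t-1}$ almost surely whenever $t\ge2$ and $m\notin A_t$;
2. for every $m$ and $t$, the label $y^t$ is independent of $a_m^{\le t}$ given $y^{<t}$.

The second condition concerns one client at a time. The embeddings may still determine the label jointly. Define the loss of the best predictor that sees only past labels, and the loss of the model, by
$$
B(P)=\sum_{t\le n}\mathbb E\min_{\hat y}\mathbb E[\ell(\hat y,y^t)\mid y^{<t}],\qquad
G(P)=\sum_{t\le n}\mathbb E\,\ell(g(a^t),y^t).
$$

**Definition 3 (Masking rate).**
$$
v_n(\lambda)=\max_P\,[B(P)-\lambda G(P)],\qquad \rho_\lambda=\lim_{n\to\infty}\frac{v_n(\lambda)}n. \tag{1}
$$
For the zero-one loss with $\hat Y=Y$, we also put $v_n(\infty)=\max\{B(P):G(P)=0\}$ and $\rho_\infty=\lim_n v_n(\infty)/n$.

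Lemma 1 shows that these maxima and limits exist.

### 3.3 Event-driven transport framework

We divide time into blocks of $n$ rounds and write $s\in[n]$ for the position in a block. In each block, a hypothesis $h\in H_m$ produces a trajectory $\alpha_m(h)\in\Sigma^n$. For block labels $y$ and trajectories $\alpha=(\alpha_1,\dots,\alpha_M)$, put
$$
c_y(\alpha)=\sum_{s=1}^n\ell(g(\alpha_1^s,\dots,\alpha_M^s),y^s).
$$
For laws $\mu_m\in\Delta(\Sigma^n)$, let $\mathrm{OT}_y(\mu)$ be the minimum of $\mathbb E\,c_y(\alpha)$ over all couplings of $\mu_1,\dots,\mu_M$. This is a multi-marginal optimal transport cost.

**Server update.** At position $s$, the server obtains kernels $\kappa_m^s:\Sigma^{s-1}\to\Delta(\Sigma)$. Their product over $s$ defines $\mu_m$. Let $\mathcal K_1$ contain all tuples of first kernels. For $s\ge2$, let $\mathcal K_s$ contain the tuples for which, for some $A\in\mathcal A$, each kernel with $m\notin A$ repeats the last symbol. On histories $\omega$ of kernels and labels, define
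$$
V_n(\omega)=-\lambda\,\mathrm{OT}_y(\mu),\qquad
V_{s-1}(\omega)=\max_{\kappa\in\mathcal K_s}\min_{p\in\Delta(\hat Y)}\max_{y\in Y}\,[\ell(p,y)+V_s(\omega,\kappa,y)]. \tag{2}
$$
The server predicts with the minimizing $p$ for the observed kernels.

After the block, it computes dual potentials $\varphi_m:\Sigma^n\to\mathbb R$ satisfying
$$
\sum_m\varphi_m(\alpha_m)\le c_y(\alpha)\ \ \forall\alpha,\qquad
\sum_m\mathbb E_{\mu_m}\varphi_m=\mathrm{OT}_y(\mu),\qquad
\max\varphi_m-\min\varphi_m\le n. \tag{3}
$$
The feedback $\psi_m$ is $\varphi_m-\min\varphi_m$, rounded down to multiples of $\delta$. It takes the place of the back-propagated gradient.

**Client update.** Client $m$ keeps weights $w_m(h)$, which are fixed within a block. Each completed block multiplies $w_m(h)$ by $e^{-\eta\psi_m(\alpha_m(h))}$. Let $W_m(\beta)$ be the total weight of the hypotheses whose current trajectory begins with $\beta$. An activated client reports $\ln W_m(\beta)$, rounded down to a multiple of $\delta$, for every $\beta\in\Sigma^s$. Zero weights are flagged. The server thus holds numbers $\tilde W_m(\beta)$ with
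$$
e^{-\delta}W_m(\beta)\le\tilde W_m(\beta)\le W_m(\beta). \tag{4}
$$

**Passive clients.** For a passive client, the server computes these numbers itself:
$$
\tilde W_m(\beta a)=\tilde W_m(\beta)\,\mathbf 1[a=\beta^{s-1}]\quad(s\ge2),\qquad
\tilde W_m(a)=\sum_{\beta\in\Sigma^n:\,\beta^n=a}\tilde W_m^{\rm old}(\beta)\,e^{-\eta\psi_m^{\rm old}(\beta)}\quad(s=1). \tag{5}
$$
Here "old" refers to the previous block. For every client, the server sets
$$
\kappa_m^s(a\mid\beta)=\tilde W_m(\beta a)\Big/\sum_{a'}\tilde W_m(\beta a'). \tag{6}
$$
If the denominator vanishes, which requires $s\ge2$, the kernel repeats the last symbol.

A client receives outstanding feedback at its next event. This consists of the table $\psi_m$ for the last completed block in which it was active, and $q$ sums $\sum\psi_m(a,\dots,a)$ over the later completed blocks. These sums suffice because its trajectories in those blocks were constant.

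> **Algorithm 1: Event-driven online VFL by transport**
>
> **Input:** $n\le T$ and $\lambda$. Set $J=\lfloor T/n\rfloor$, $\eta=n^{-1}\sqrt{8\ln N/J}$, $\delta=T^{-2}$ and $w_m\equiv1$.
>
> **Client procedure, when activated:**
> 1. Receive the outstanding feedback and update $w_m$.
> 2. Send the rounded values $\ln W_m(\beta)$ for $\beta\in\Sigma^s$.
>
> **Server procedure, in each round $t\le Jn$:**
>
> 3. Apply (5) to the passive clients and form the kernels (6).
> 4. Draw $\hat y^t$ from the minimizer in (2), and observe $y^t$.
> 5. At the end of a block, compute and store $\psi_1,\dots,\psi_M$.
>
> In the last $T-Jn$ rounds, predict arbitrarily.

## 4 Regret analysis

### 4.1 Assumption

Assumption 1 permits arbitrary interactions between embeddings. Assumption 2 covers, for example, networks with quantized weights and outputs. Assumption 3 expresses that only an event changes a record. We assume no convexity, smoothness or stationarity.

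**Assumption 1 (Finite model).** The sets $\Sigma$, $Y$ and $\hat Y$ are finite, and $\ell$ takes values in $[0,1]$.

**Assumption 2 (Finite client classes).** We have $|H_m|\le N$ for all $m$, where $2\le N\le e^T$.

**Assumption 3 (Persistent records).** The stream is fixed in advance, its events after the first lie in $\mathcal A$, and $x_m^t=x_m^{t-1}$ for $m\notin A_t$.

### 4.2 Theorem

**Theorem 1 (Matching regret bounds).** Suppose that Assumptions 1 and 3 hold and $1\le\lambda<\infty$.

(a) Under Assumption 2, Algorithm 1 is event-only, exchanges $O(q^n\log T)$ bits with each activated client, and satisfies
$$
R_\lambda(T)\le\frac{v_n(\lambda)}n\,T+\lambda M\Big(\sqrt{nT\ln N/2}+2\Big)+2\lambda n.
$$
Here $v_n(\lambda)/n\le\rho_\lambda+2\lambda M/n$. If $[M]\in\mathcal A$, then $v_1(\lambda)=\rho_\lambda$.

(b) Let $T=k\tau$ with integers $k\ge1$ and $\tau>M$, and let $d\ge2$. There are classes of size $d^k$ on the record space $[k]\times\Sigma^d$ such that every protocol with at most $b$ bits per round has, on some stream,
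$$
R_\lambda(T)\ge\Big(\rho_\lambda-\frac{2\lambda M}\tau-C_0\sqrt{\frac{Mb\tau}d}\Big)T.
$$
The constant $C_0$ is absolute, and the protocol may query passive clients.

Define the minimax regret by taking the worst classes of size at most $N$, then the best protocol with $b$ bits per round, and then the worst stream.

**Corollary 1 (Exact rate).** Fix $g,\ell,\mathcal A,\lambda$ as in Theorem 1. Let $T\to\infty$ with $\ln N=o(T)$, $\log T=o(b)$ and $bT=o(N)$. The minimax $\lambda$-regret is $(\rho_\lambda+o(1))T$. For the zero-one loss and streams with $L^*=0$, the minimax expected number of mistakes is $(\rho_\infty+o(1))T$. Both statements remain true if only event-only protocols are allowed.

Accordingly, we call $g$ *learnable* under $\mathcal A$ if $\rho_\infty=0$. Its *optimal competitive ratio* is the least $\lambda\ge1$ with $\rho_\lambda\le0$, or infinity if there is none.

*Remark 1.* The lower bound also applies when the classes are exponentially larger than the number of features. Fix $M,\lambda$, and take $\tau=\lceil\varepsilon^{-3}\ln d\rceil$ and $n=\lceil1/\varepsilon\rceil$. For fixed $\varepsilon$, Algorithm 1 achieves rate $\rho_\lambda+O(\varepsilon)$ with $O(\log T)$ bits per round. Every protocol with $b\le\varepsilon^5d/\ln d$ has rate at least $\rho_\lambda-O(\varepsilon)$. Beating the masking rate by a constant therefore costs nearly as much as sending the raw features.

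*Remark 2.* The server model may be unknown within a fixed finite class $\mathcal G$. Run one copy of Algorithm 1 for each member and combine the copies by exponential weights. This multiplies communication by $|\mathcal G|$ and adds $\sqrt{T\ln|\mathcal G|/2}$ to the regret. Since part (b) applies to each member, the exact rate is $\max_{g\in\mathcal G}\rho_\lambda(g)$.

The proofs of Theorem 1 and Corollary 1 are in Appendix A.

## 5 Activation schemes

Wang et al. (2025) compare full, event and random activation experimentally. We analyze a counterpart of each. Throughout this section, the loss is zero-one.

### 5.1 Result on full activation

Call $u:\Sigma^M\to\mathbb R$ *additive* if $u(a)=\sum_mu_m(a_m)$. For $g:\Sigma^M\to\{\pm1\}$, let $\gamma\in[0,1]$ be the largest number for which some additive $u$ satisfies $\gamma\le g(a)u(a)\le1$ for all $a$. Thus $\gamma>0$ exactly when $g$ is an additive threshold function.

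**Theorem 2.** Let $Y=\hat Y=\{\pm1\}$ and $[M]\in\mathcal A$. Then
$$
\rho_\lambda=\max\Big\{0,\ \frac12-\frac{\lambda\gamma}{1+\gamma}\Big\}.
$$
If $\gamma>0$, then $g$ is learnable and its optimal competitive ratio is $(1+\gamma)/(2\gamma)$. Otherwise $\rho_\infty=1/2$.

*Remark 3.* In the second case, no protocol in the regime of Corollary 1 beats coin tossing in the worst case, even when some split model makes no error.

### 5.2 Result on single-client events

Now let $\mathcal A=\{\{1\},\dots,\{M\}\}$. The activated client may depend on the data in any way.

**Theorem 3.** For $\Sigma=Y=\hat Y=\{\pm1\}$ and $g(a)=a_1\cdots a_M$, single-client events give $\rho_\lambda=\max\{0,1/2-\lambda/4\}$. Hence parity is learnable, with optimal competitive ratio exactly $2$.

Parity has $\gamma=0$, so restricting the events strictly enlarges the set of learnable models. Under full activation, a linear program decides learnability of a binary model. Under single-client events there is no general test.

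**Theorem 4.** Let $M=2$ and $\mathcal A=\{\{1\},\{2\}\}$. No algorithm decides, given finite sets $\Sigma,Y$ and the table of $g:\Sigma^2\to Y$, whether $g$ is learnable.

The proof constructs a model that is learnable exactly when a given loop in a simplicial complex cannot be contracted. Theorems 2 and 3 are proved in Appendix B, and Theorem 4 in Appendix C.

### 5.3 Result on random activation

**Assumption 4 (Random clocks).** Each client has an arbitrary sequence of records $z_{m,0},z_{m,1},\dots$, fixed in advance, and starts at position $0$. In each round $t\ge2$, one client advances by one position. These choices are independent and identically distributed, and each client has probability at least $p>0$. The label is $F(i^t)$, where $i^t$ is the vector of positions and $F$ is an arbitrary fixed function.

Let $\bar L$ be the least expected number of errors of a split model, minimized over the $h_m\in H_m$ and over **all** maps $g:\Sigma^M\to Y$.

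**Theorem 5.** Suppose that Assumptions 1, 2 and 4 hold.

(a) For every window length $l\ge1$, an event-only protocol that exchanges one embedding and one label per event makes at most
$$
\frac{(q+1)^MT}{l}+2Ml\,p^{-l}(\bar L+\ln N)+l
$$
mistakes in expectation. For fixed $q,M,p$ and a known $K\ge1+\bar L+\ln N$, a suitable $l$ makes this $O(T/\ln(T/K))$ as $T/K\to\infty$.

(b) Let $M=2$, $p=1/2$, $\Sigma=Y=\{-1,0,1\}$ and $g(a)=a_1a_2$. There are classes of size $T^4$ such that every protocol with at most $T$ bits per round makes $\Omega(T/\ln T)$ expected mistakes on some instance whose labels are generated by $g$ without error.

*Remark 4.* Under full activation this model contains parity and is not learnable. Random timing makes it learnable with no distributional assumption on the records. The proof is in Appendix D.

## 6 Limitations

The results concern communication and regret. Algorithm 1 enumerates each client class and solves a large game. For general event families, its messages are exponential in the block length, and we do not know whether this is necessary. Corollary 1 identifies only the term linear in $T$, in the worst case over classes.

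Persistence is essential to the event-only guarantee. A client whose relevant features change, including through a change of customer, counts as activated. We give no privacy guarantee, and the protocol of Theorem 5 reveals labels to activated clients.

## 7 Conclusion

For finite split models with persistent records, the optimal regret rate under limited communication is the masking rate, and transport potentials attain it without passive participation. The timing of events decides which models can be learned. Simultaneous events permit only additive thresholds among binary models. Adversarial single-client events permit more, and their multiclass boundary is undecidable. Random clocks permit every finite model.

## A Regret analysis for general event families

By the chain rule, condition 2 of Definition 2 is equivalent to the existence of kernels such that, for every $m$,
$$
P(a_m,y)=\prod_t\kappa_m^t(a_m^t\mid a_m^{<t},y^{<t})\ \prod_t r^t(y^t\mid y^{<t}). \tag{7}
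$$
The second product is $P(y)$ and the first is $P(a_m\mid y)$.

### A.1 The masking rate

**Lemma 1.** The maxima and limits in Definition 3 exist, and $\rho_\lambda=\inf_n v_n(\lambda)/n$, including for $\lambda=\infty$. For finite $\lambda$, we have $v_n(\lambda)\le n\rho_\lambda+2\lambda M$, and $v_1(\lambda)=\rho_\lambda$ if $[M]\in\mathcal A$. For the zero-one loss, $\rho_\infty=\inf_{\lambda<\infty}\rho_\lambda$.

*Proof.* There are finitely many choices of the maps $A_t(\cdot)$. For each choice, Definition 2 imposes polynomial equations on $P$. The masked laws thus form a compact set, which contains the constant processes. Both $B$ and $G$ are continuous, so the maxima exist.

The first $n$ rounds of a masked process are masked. So are the remaining rounds, conditionally on $y^{\le n}$. Both $B$ and $G$ add over this split, so $v_{n+n'}\le v_n+v_{n'}$. Fekete's lemma gives the limit and identifies it with the infimum.

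Independent masked processes can be joined by a *bridge* of $M$ rounds with a fixed label. In its $m$-th round, choose an event containing $m$, and let only client $m$ switch to its first embedding of the next process. In the first round of that process, use any event and change nothing. By independence, the joined process is masked. A bridge contributes at least $-\lambda M$ to $B-\lambda G$.

Repeating an optimal process therefore gives $(n+M)\rho_\lambda\ge v_n-\lambda M$. Since $\rho_\lambda\le1\le\lambda$, the stated bound follows. If $[M]\in\mathcal A$, no bridge is needed, so $v_n=nv_1$.

For the zero-one loss, $v_n(\lambda)\ge v_n(\infty)\ge0$. A maximizer for $v_n(\lambda)$ therefore has $G\le n/\lambda$. Every limit point of such maximizers as $\lambda\to\infty$ has $G=0$, so $v_n(\lambda)\downarrow v_n(\infty)$. Exchanging the infima over $n$ and $\lambda$ proves the last claim. ∎

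### A.2 Upper bound

**Lemma 2.** Potentials satisfying (3) exist, and $\mathrm{OT}_y$ is continuous.

*Proof.* Linear programming duality gives the first two conditions. For $m=1,\dots,M$ in turn, replace $\varphi_m(\alpha_m)$ by
$$
\min_{(\alpha_j)_{j\ne m}}\Big[c_y(\alpha)-\sum_{j\ne m}\varphi_j(\alpha_j)\Big].
$$
This preserves feasibility and does not decrease $\varphi_m$, so it preserves optimality. The new function varies by at most $n$, because $0\le c_y\le n$. Using these potentials for other marginals $\mu'$ gives $\mathrm{OT}_y(\mu')\ge\mathrm{OT}_y(\mu)-n\sum_m\mathrm{TV}(\mu_m,\mu_m')$. Symmetry gives continuity. ∎

All functions in (2) are consequently continuous, and all extrema there are attained.

**Lemma 3.** In every block, the predictions $p^s$ of Algorithm 1 satisfy
$$
\sum_{s=1}^n\ell(p^s,y^s)\le v_n(\lambda)+\lambda\,\mathrm{OT}_y(\mu).
$$

*Proof.* By (5) and (6), the observed kernels lie in $\mathcal K_s$. Hence $\ell(p^s,y^s)+V_s\le V_{s-1}$ along the play. After summing, it remains to prove $V_0\le v_n(\lambda)$.

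By the minimax theorem, for every history $\omega$ there are $\kappa\in\mathcal K_s$ and $r\in\Delta(Y)$ with
$$
V_{s-1}(\omega)=\min_{\hat y}\mathbb E_{y\sim r}\ell(\hat y,y)+\mathbb E_{y\sim r}V_s(\omega,\kappa,y). \tag{8}
$$
Starting from the empty history, choose these kernels and draw $y^s\sim r$. The kernels, the law $r$, and an event witnessing $\kappa\in\mathcal K_s$ are then functions of $y^{<s}$. After drawing all labels, draw $(a_1,\dots,a_M)$ from an optimal coupling for $\mathrm{OT}_y(\mu)$.

The resulting law $P$ satisfies (7), and passive embeddings repeat. It is therefore masked, with $G(P)=\mathbb E\,\mathrm{OT}_y(\mu)$. Iterating (8) gives $V_0=B(P)-\lambda G(P)\le v_n(\lambda)$. ∎

*Proof of Theorem 1(a).* The exact weights of a passive client obey the recursions (5). These recursions are linear with nonnegative coefficients, so (4) holds in every round, however long the client has been passive.

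Fix a block. Let $\nu_m$ be the law of $\alpha_m(h)$ when $h$ is drawn proportionally to $w_m$. By (4) and (6), whenever $W_m(\beta)>0$,
$$
\kappa_m^s(a\mid\beta)\ge e^{-\delta}W_m(\beta a)/W_m(\beta).
$$
Multiplying over $s$ gives $\mu_m\ge e^{-n\delta}\nu_m$, and so $\mathrm{TV}(\mu_m,\nu_m)\le n\delta$.

Let $\alpha^*$ denote the block trajectories of the hypotheses attaining $L^*$. Then
$$
\begin{aligned}
\sum_s\ell(p^s,y^s)-\lambda c_y(\alpha^*)
&\overset{1)}\le v_n+\lambda\big(\mathrm{OT}_y(\mu)-c_y(\alpha^*)\big)\\
&\overset{2)}\le v_n+\lambda\sum_m\big(\mathbb E_{\mu_m}\psi_m-\psi_m(\alpha_m^*)+\delta\big)\\
&\overset{3)}\le v_n+\lambda\sum_m\big(\mathbb E_{\nu_m}\psi_m-\psi_m(\alpha_m^*)+2n^2\delta\big),
\end{aligned}
$$
where 1) is Lemma 3, 2) applies (3) and the rounding, and 3) uses $0\le\psi_m\le n$ and the total variation bound.

Exponential weights with the chosen $\eta$ has regret at most $n\sqrt{J\ln N/2}$ on every sequence of $J$ loss vectors in $[0,n]^N$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). This bounds the sum over blocks of $\mathbb E_{\nu_m}\psi_m-\psi_m(\alpha_m^*)$. Also $2n^2\delta J\le2$.

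Fewer than $n$ rounds remain, each costing at most $1$. Since $v_n\ge-\lambda n$, replacing $Jv_n$ by $Tv_n/n$ costs at most $\lambda n$. This proves the regret bound. Lemma 1 gives the statements about $v_n$.

At most $2q^n+q$ numbers are exchanged with an activated client. Each is a flag or a multiple of $T^{-2}$ of absolute value at most $\max\{T,\eta T\}\le3T^{3/2}$. Each therefore takes $O(\log T)$ bits. ∎

### A.3 Lower bound

We use the following theorem of Gronemeier (2009) and Jayram (2009). Suppose that $M$ players hold sets $S_m\subseteq[d]$. The sets are promised either to be pairwise disjoint, or to share one common element and be otherwise pairwise disjoint. Any public-coin blackboard protocol that distinguishes the cases with error at most $1/3$ uses $\Omega(d/M)$ bits.

Given a masked process $P$, its *planted stream* has records in $\Sigma^d$. We call the trajectory of one coordinate a *column*. Draw $(a,y)\sim P$ and an independent uniform $i^*\in[d]$. Column $i^*$ of client $m$ is $a_m$. Given $y$, all other columns are drawn independently, with law $P(a_m\mid y)$ at client $m$. Every column respects the events, so this is a valid stream.

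**Lemma 4.** On the planted stream of a masked process of length $n$, every protocol exchanging at most $C$ bits in total has expected loss at least $B(P)-C_0n\sqrt{MC/d}$.

*Proof.* Define the *null stream* by drawing all columns independently given $y$. By (7), its law is $\prod_tr^t$ times one product of kernels for each column. Thus $y^t$ is independent of all records up to round $t$, given $y^{<t}$. The events up to round $t$ are functions of $y^{<t}$. Every protocol therefore has expected loss at least $B(P)$ on the null stream.

Now consider a disjointness instance. With public coins, the players draw $y$ and a uniform permutation $\pi$ of $[d]$. For each $i\in[d]$, they also draw a tuple $a^{(i)}\sim P(a\mid y)$ and decoys $\bar a_m^{(i)}\sim P(a_m\mid y)$, all independently given $y$. Player $m$ puts $a_m^{(i)}$ in column $\pi(i)$ if $i\in S_m$, and puts $\bar a_m^{(i)}$ there otherwise.

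If at most one set contains $i$, the corresponding $M$ columns are independent given $y$. Hence disjoint inputs produce exactly the null stream, and intersecting inputs produce exactly the planted stream.

The server's inputs are public. The players can therefore simulate the protocol with $C$ blackboard bits and compute its loss, which lies in $[0,n]$. Suppose that the null mean exceeds the planted mean by $\varepsilon n>0$. Averaging $O(\varepsilon^{-2})$ independent simulations then solves disjointness. Thus $C\varepsilon^{-2}=\Omega(d/M)$, as required. ∎

*Proof of Theorem 1(b).* For $(i_1,\dots,i_k)\in[d]^k$, include in each class the hypothesis $(j,x)\mapsto x_{i_j}$. Let $P$ attain $v_{\tau-M}(\lambda)$. Use $k$ phases. Phase $j$ consists of a bridge followed by an independent planted stream for $P$, with records tagged by $j$. In the bridge, the clients switch to their first records of that stream. In phase 1 they hold these records from the start.

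The hypotheses that select the planted columns have expected loss at most $k(G(P)+M)$. To bound the learner's loss in phase $j$, regard the earlier phases as public randomness. Regard the communication in the bridge as part of the first round of the planted stream. Lemma 4 then applies with $C=b\tau$. Summing over phases gives
$$
\mathbb E R_\lambda(T)\ge k\Big(v_{\tau-M}(\lambda)-\lambda M-C_0\tau\sqrt{Mb\tau/d}\Big).
$$
By Lemma 1, $v_{\tau-M}\ge(\tau-M)\rho_\lambda\ge\tau\rho_\lambda-M$. Some fixed stream has regret at least this average. ∎

*Proof of Corollary 1.* For each fixed $n$, Algorithm 1 eventually fits the bit budget and has regret at most $(v_n(\lambda)/n+o(1))T$. Take the infimum over $n$. For the lower bound, apply Theorem 1(b) with $k=1$ and $d=N$.

If $L^*=0$, the upper bound holds for every finite $\lambda$, so Lemma 1 gives the rate $\rho_\infty$. Conversely, apply Lemma 4 with $d=N$ to a process attaining $v_T(\infty)\ge\rho_\infty T$. Its planted stream has $L^*=0$ almost surely. ∎

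## B Closed-form rates

*Proof of Theorem 2.* By Lemma 1, it suffices to compute $v_1$. A process with a deterministic label has value at most $0$, and $0$ is attained. Any other masked process of length one is specified by $\theta=P(y=1)\in(0,1)$ and conditional laws $P_+,P_-$ of $a$ with equal one-client marginals.

Let $e^*$ be the minimum of $P_+(g=-1)+P_-(g=1)$ over such pairs. We have $B=\min\{\theta,1-\theta\}$ and $G\ge Be^*$. Equality holds for $\theta=1/2$ and an optimal pair. Hence $v_1=\max\{0,(1-\lambda e^*)/2\}$.

The multipliers of the marginal constraints form an additive function. Linear programming duality therefore gives
$$
e^*=\max_{u\text{ additive}}\Big[\min_a\big(\mathbf 1[g(a)=-1]+u(a)\big)+\min_a\big(\mathbf 1[g(a)=1]-u(a)\big)\Big].
$$
Adding a constant to $u$ makes the two minima equal without changing their sum. Both are at least $c$ exactly when $c\le g(a)u(a)\le1-c$ for all $a$. This forces $c\le1/2$. For $0\le c\le1/2$, rescaling shows that such a $u$ exists exactly when $c/(1-c)\le\gamma$. Thus $e^*=2\gamma/(1+\gamma)$. The claims about $\rho_\infty$ follow from Lemma 1. ∎

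*Proof of Theorem 3.* Consider a masked process. For $t\ge2$ with $A_t=\{m\}$, put $\zeta^t=y^{t-1}a_m^{t-1}a_m^t$. Given $y^{<t}$, this variable is independent of $y^t$. Its error probability is thus at least the $t$-th term of $B$.

If the model is correct in rounds $t-1$ and $t$, then $\zeta^t=y^t$. Hence $B\le1/2+2G$. Together with $B\le n/2$, this gives
$$
v_n(\lambda)\le\max\{0,1/2-\lambda/4\}\,n+1/2.
$$

For the converse, fix the embeddings of clients $3,\dots,M$ to $1$, and start client 2 at $1$. In odd rounds, client 1 receives a fresh uniform sign and the label is an independent uniform sign. In even rounds, client 2 receives a fresh uniform sign and the label is $g(a^t)$.

The labels are independent and uniform, even given the whole trajectory of any one client. The process is therefore masked. For even $n$, it has $B=n/2$ and $G=n/4$. A constant correct process gives $\rho_\lambda\ge0$. ∎

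## C Undecidability under single-client events

We use two published facts.

- There is a finitely presented torsion-free group with undecidable word problem (Collins and Miller, 1999).
- A closed edge path in a simplicial complex is contractible exactly when it can be reduced to its base vertex by the operations $zz\leftrightarrow z$ and $zz'z''\leftrightarrow zz''$, where $\{z,z',z''\}$ is a simplex (Spanier, 1966, Section 3.6).

Fix a finite connected simplicial complex $X_0$ whose fundamental group is such a group.

A *loop* of length $r$ is a cyclic sequence $(z_i)_{i\in\mathbb Z_r}$ of vertices in which every $\{z_i,z_{i+1}\}$ is a simplex. Consecutive vertices may coincide. Two loops of equal length are *adjacent* if every $\{z_i,z_{i+1},z_i',z_{i+1}'\}$ is a simplex. Adjacent loops are freely homotopic, by the straight-line homotopy. We write $j\cdot z$ for $z$ traversed $j$ times.

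Given a word in the group, compute a loop $u$ of length $k\ge3$ that represents it and has a pause $u_{k-1}=u_0$. Form $X$ by adding distinct new vertices $w_i$, for $i\in\mathbb Z_k$, and the simplices $\{w_i,w_{i+1},u_i,u_{i+1}\}$ with their faces. The loop $w$ is adjacent to $u$.

**Lemma 5.** If the word is nontrivial, then no $j\cdot w$ with $j\ge1$ is contractible in $X$. If it is trivial, then some $j\cdot w$ with $j\ge1$ is joined to a constant loop by a chain of adjacent loops.

*Proof.* The map $w_i\mapsto u_i$ defines a simplicial retraction onto $X_0$. Torsion-freeness gives the first claim.

For the second, remove the pause from $u$. The resulting path has length $k-1$ and reduces to its base vertex through paths of length at most some $D$. Take $j\ge D$ copies and reduce them one after another. Every intermediate path has length at most $(j-1)(k-1)+D\le jk$.

Pad each such path to length $jk$ by repeating vertices. Any two paddings of one path are joined by steps $zzz'\leftrightarrow zz'z'$. The operation $zz\leftrightarrow z$ only changes the padding. The other operation is realized on suitable paddings by $zz'z''\leftrightarrow zzz''$. Each of these steps joins adjacent loops. Finally, $j\cdot u$ is a padding of the initial path and is adjacent to $j\cdot w$. ∎

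*Proof of Theorem 4.* Let $\Sigma$ be the disjoint union of the simplices of $X$, its vertices, and $k$ *marks* $*_i$. Define
$$
g(\sigma,z)=\odot\ \text{ for a simplex }\sigma\text{ and a vertex }z\in\sigma,\qquad
g(*_i,w_i)=0,\qquad g(*_i,w_{i+1})=1.
$$
Give every other pair a label of its own. This table is computable from the word. Since the $w_i$ are distinct, it has the following property.

$(\dagger)$ Given a label other than $\odot$, either embedding determines the other.

We show that $g$ is learnable exactly when the word is nontrivial.

**Trivial word.** Take a chain of $Q$ adjacency steps from a constant loop to $j\cdot w$. Start client 2 at the constant vertex and client 1 at a simplex containing it. Draw independent uniform $I\in\mathbb Z_{jk}$ and $S\in\{0,1\}$.

For each step $z\to z'$ of the chain, first move client 1 to $\{z_I,z_{I+1},z_I',z_{I+1}'\}$. Then move client 2 from $z_{I+S}$ to $z'_{I+S}$. Both labels are $\odot$. At the end of the chain, move client 1 to $*_{I\bmod k}$, which produces the label $S$. Traverse the chain backwards in the same way, and repeat with fresh $I,S$.

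Client 1's trajectory depends only on the variables $I$. Client 2's depends only on the variables $I+S$. Each family is independent of the variables $S$, so the process is masked. It has $G=0$, and each period of $4Q+1$ rounds contributes $1/2$ to $B$. Thus $\rho_\infty>0$.

**Nontrivial word.** Take a masked process with $G=0$. Fix a history $y^{<t}$ of positive probability after which $y^t$ is not deterministic. This history fixes all events up to round $t$.

Every possible value of $y^t$ induces the same law of $a_1^t$ and the same law of $a_2^t$. A label belonging to a single pair would fix both embeddings and exclude all other labels. The label $\odot$ requires $a_1^t$ to be a simplex, whereas $0$ and $1$ require a mark. Hence the possible labels are exactly $0$ and $1$.

Build a bipartite directed graph on the trajectories $\alpha$ of client 1 and $\beta$ of client 2 up to round $t$. Give $\beta\to\alpha$ the weight $P(\alpha,\beta\mid y^{<t},y^t=0)$. Give $\alpha\to\beta$ the weight $P(\alpha,\beta\mid y^{<t},y^t=1)$. Masking says that incoming and outgoing weights agree at every node. There is therefore a directed cycle of positive-weight arcs
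$$
\beta_0\to\alpha_0\to\beta_1\to\alpha_1\to\cdots\to\beta_0.
$$
Put $z^\tau=(\beta_i^\tau)_i$. If $\beta_i^t=w_e$, then $\alpha_i^t=*_e$ and $\beta_{i+1}^t=w_{e+1}$. Thus $z^t$ is a rotation of $j\cdot w$ for some $j\ge1$, and the $\alpha_i^t$ run through all the marks.

Suppose that an earlier label differs from $\odot$, and let $s<t$ be the last such round. By $(\dagger)$, all $\alpha_i^s$ coincide and all $\beta_i^s$ coincide. For $s<\tau<t$, the simplex $\alpha_i^\tau$ contains $\beta_i^\tau$ and $\beta_{i+1}^\tau$, so $z^\tau$ is a loop. We prove by induction that $z^\tau$ is contractible for $s<\tau\le t$.

If $A_\tau=\{1\}$, then $z^\tau=z^{\tau-1}$, which is constant or contractible. If $A_\tau=\{2\}$, then $\alpha_i^\tau=\alpha_i^{\tau-1}$ for all $i$, and there are three cases.

1. If $s+1<\tau<t$, then $z^\tau$ is adjacent to $z^{\tau-1}$.
2. If $s+1=\tau<t$, then $z^\tau$ lies in a single simplex.
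3. If $\tau=t$, then the $\alpha_i^{t-1}$ are marks, so $s=t-1$. They would all coincide, which is impossible.

Hence $z^t$ is contractible, contradicting Lemma 5. A label can therefore be uncertain only if all earlier labels are $\odot$, and it is then $0$ or $1$. This happens at most once along any label sequence. Thus $B\le1/2$ for every length, and $\rho_\infty=0$.

An algorithm deciding learnability would consequently decide the word problem. ∎

## D Random activation

*Proof of Theorem 5(a).* Divide rounds $2,\dots,T$ into windows of length $l$. The first round and an incomplete last window cost at most $l$ mistakes in total.

Call $h\in H_m$ *refuted* in a window if the window contains rounds $s<t$ such that all events in $s,\dots,t$ belong to client $m$, $h(x_m^s)=h(x_m^t)$, and $y^s\ne y^t$. The server returns the label to each activated client, so the client can recognize refutations.

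For each window, client $m$ draws $\hat h_m$ with probability proportional to $2^{-Z(h)}$, where $Z(h)$ counts the earlier windows in which $h$ was refuted. It can postpone this draw until its first event in the window. At each event it sends $\hat h_m(x_m^t)$.

The server's *key* lists the latest embedding sent by each client in this window, with $\bot$ for a client that has sent none. The server predicts the label last seen with the current key in this window. If the key is new, it predicts arbitrarily.

We first bound refutations by the argument of Littlestone and Warmuth (1994). Let $f_j$ be the fraction of client $m$'s weight that is refuted in window $j$. That window multiplies the total weight by $1-f_j/2$. Hence, with $Z$ denoting the final count, $2^{-Z(h)}\le N\exp(-\sum_jf_j/2)$ for every $h$.

If a component $h_m^*$ of the best split model is refuted in a window, that model errs in the window. The expected number of windows in which $\hat h_m$ is refuted is therefore at most $2(\bar L+\ln N)$.

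Now fix the position vector $i$ just before a window, and the draws $\hat h_m$. The window visits only positions $i+e$ with
$$
e\in E=\Big\{e\in\mathbb Z_{\ge0}^M:\ \sum_me_m\le l\Big\}.
$$
Each $e\in E$ has a key, whose $m$-th entry is $\bot$ if $e_m=0$ and $\hat h_m(z_{m,i_m+e_m})$ otherwise. Call the window *bad* if some $e,e'\in E$ have the same key and $F(i+e)\ne F(i+e')$. A window that is not bad has at most $(q+1)^M$ mistakes.

In a bad window, move from $e$ to the coordinatewise minimum of $e,e'$, and then to $e'$, replacing one whole coordinate at a time. All these vectors lie in $E$ and have the same key. We may thus assume that $e,e'$ differ only in one coordinate $m$, with $1\le e_m<e_m'$.

Badness does not depend on the window's events. With probability at least $p^l$, the window begins with $e_j$ events of each client $j\ne m$, followed by $e_m'$ events of client $m$. This refutes $\hat h_m$. The expected number of bad windows is therefore at most $2Mp^{-l}(\bar L+\ln N)$. Each costs at most $l$ mistakes, which proves the bound.

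Finally, take $l=\lfloor\ln(T/K)/(2\ln(1/p))\rfloor$. The last two terms of the bound sum to at most $2Ml\sqrt{TK}$. All terms are then $O(T/\ln(T/K))$. ∎

*Proof of Theorem 5(b).* Let $l=\lceil\ln T\rceil$ and $d=T^4$. Records lie in $\Sigma^d$, and the hypotheses are the coordinate projections. Put $\theta_1=0$ and draw $\theta_2$ uniformly from $\mathbb Z_{10l}$. Position $i$ of client $m$ is *on* if $(i+\theta_m)\bmod10l<l$. A *burst* is a maximal run of such positions.

Outside bursts, records are zero. Throughout each burst, the record is one independent uniform vector in $\{\pm1\}^d$. Draw $i^*\in[d]$ uniformly, and let the label be the product of the two current entries in coordinate $i^*$. This instance is drawn independently of the events and has $\bar L=0$.

Two bursts *meet* if the clients hold them in the same round. If one burst meets two others, then some $9l$ consecutive rounds contain fewer than $l$ events of one client. By Hoeffding's inequality and a union bound, this has probability at most $2Te^{-2l}\le2/T$. Otherwise the meetings form a matching.

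Condition on $\theta_2$ and on events for which the meetings form a matching. The labels of distinct meetings are independent uniform signs, even given the entire planted column of either client. All other labels are zero. The planted columns and labels therefore form a masked process, and $B$ is half the number of meetings. Since $P(a_m\mid y)=P(a_m)$, our instance is exactly its planted stream.

Client 1 begins at least $T/(20l)$ bursts in expectation. Given the events, client 2 is on at the start of each with probability $1/10$ over $\theta_2$. The expected number of meetings is thus at least $T/(200l)$. There are at most $T$ meetings, so discarding the non-matching case removes at most $2$ from this expectation.

Lemma 4 with $C=T^2$ now bounds the expected number of mistakes from below by
$$
\frac{T}{400\,l}-1-C_0T\sqrt{2T^2/T^4}=\Omega(T/\ln T).
$$
By averaging, some fixed choice of the record sequences and of $i^*$ achieves this bound. ∎
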